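# Peak or Energy? The Bit Cost of Unknown Delay and Doppler in Distributed Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors must decide, using a single $k$-bit message, whether they receive a common Gaussian signal. Recent work handles an unknown delay between the sensors by sending the position of the largest sample. We ask whether a peak is still the right thing to report when the Doppler shift is also unknown. We assume a spectrally flat complex signal, unknown noise levels, unrestricted observation time, and Doppler shifts of at most a quarter of the receiver bandwidth. For a fixed correlation $\rho\in(0,1)$ and a fixed mis-detection tolerance, we show that the least false alarm probability satisfies
$$\log_2(1/P^*_{\rm FA})=\max\{\rho^4k,\ \rho^2k-(1-\rho^2)\log_2S\}+O(\sqrt k),$$
uniformly in the area $S-1$ of the delay–Doppler uncertainty rectangle. To this accuracy, it is optimal to send the coarse position of the largest sample when $\log_2S\le\rho^2k$, and the position of the most energetic block otherwise. The converse holds for every one-way scheme.

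## I. Introduction

Deciding whether two remote recordings share a source is a first step in passive radar and cooperative sensing. Over a slow link, this is the problem of testing against independence under a communication constraint [3].

For aligned Gaussian observations with correlation $\rho$ and unlimited samples, the answer is known. Sahasranand and Tyagi [6, Theorem 3] showed that, at a fixed mis-detection (MD) tolerance, the best false alarm (FA) probability with $k$ bits is $2^{-\rho^2k+O(\sqrt k)}$. Hadar, Liu, Polyanskiy and Shayevitz [5] proved the corresponding divergence bound for interactive protocols. The exponent $\rho^2$ is attained by sending the index of the largest sample, a device introduced by Hadar and Shayevitz [4] and studied for testing by Kochman and Wang [7].

Separated sensors are rarely aligned. Extremum encoding was adapted to an unknown delay in [8] for estimation, and by Weiss and Lancho [2] and Weiss [1] for detection. The argument made in [1] is that a peak tells the receiver where to look, whereas an energy summary does not. That paper gives achievability bounds and leaves the converse open.

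Sensors that move, or that run on separate oscillators, also see an unknown frequency shift. Either uncertainty alone can be avoided by a choice of pulse: a long pulse tolerates delay, and a short pulse tolerates Doppler. No pulse tolerates large amounts of both. This leads to our question: *how many bits does the joint uncertainty cost, and is a peak still the best thing to report?*

Compression for two-sensor delay and Doppler processing has been studied from the design side [9], [10]. We know of no converse for this detection problem that charges for misalignment. The bounds of [5], [6] apply after revealing the alignment to the sensors, so they do not depend on the size of the uncertainty.

We answer the question for a spectrally flat signal, with unknown noise levels and unrestricted observation time. Let $S-1$ be the area of the delay–Doppler uncertainty rectangle. Our contributions are as follows.

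1. For Doppler shifts of at most a quarter of the receiver bandwidth, we give two extremum schemes. Up to $O(\sqrt k)$, a peak scheme attains the base-2 FA exponent $\rho^2k-(1-\rho^2)\log_2S$, and an energy scheme attains $\rho^4k$ for every $S$.
2. We prove that no one-way scheme exceeds the better of these exponents by more than $O(\sqrt k)$, for any fixed $\rho\in(0,1)$ and any fixed MD tolerance below one. This converse is the main result.
3. We deduce the number of bits needed for a given FA level. It grows linearly in $\log S$ up to an explicit transition and then, to first order, stops growing.

Section II states the model and Section III describes the schemes. Section IV gives the results and their proofs, with one lemma deferred to the Appendix. Sections V and VI contain an illustration and open questions.

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for an $L^p$ norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. The standard Gaussian measure on $\mathbb R^n$ is $\gamma_n$, the standard normal tail is $Q$, and $\bar\rho=\sqrt{1-\rho^2}$. Unless stated otherwise, constants $C$, constants in $O(\cdot)$, and the meaning of "large $k$" depend only on $\rho$ and the MD tolerance.

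## II. Problem Formulation

Let $s,z_1,z_2$ be independent proper complex white Gaussian processes with positive spectral levels $\sigma_s^2,\sigma_1^2,\sigma_2^2$. For $\theta=(\delta,\nu)$, define the unitary operator
$$(U_\theta a)(t)=e^{2\pi i\nu t}a(t-\delta).$$
Each sensor has an ideal filter $\Pi_B$ with passband $[-B/2,B/2]$. The encoder observes $x$ and the decoder observes $y$, where
$$\begin{aligned}
\mathcal H_0:&\quad x=\Pi_Bz_1, & y&=\Pi_Bz_2,\\
\mathcal H_1:&\quad x=\Pi_B(s+z_1), & y&=\Pi_B(U_\theta s+z_2).
\end{aligned}$$
The parameter $\theta$ is an unknown point of $\Delta=[-\delta_m,\delta_m]\times[-\nu_m,\nu_m]$, with $\delta_m>0$ and $\nu_m\ge0$. For $\nu_m=0$, this is the complex baseband form of the model of [1].

The encoder sends a $k$-bit function of $x$. The decoder decides from this message and $y$. Both may use their entire records. Define
$$\rho=\frac{\sigma_s^2}{\sqrt{(\sigma_s^2+\sigma_1^2)(\sigma_s^2+\sigma_2^2)}},\qquad S=1+4\delta_m\nu_m,\qquad K=k\ln2.$$
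The area $S-1$ is analogous to the spread factor of a time-varying channel [12].

Fix $\rho,\epsilon\in(0,1)$. Let $P_{\rm MD}$ be the worst MD probability over $\theta\in\Delta$ and over all spectral levels with correlation $\rho$. As in [1], the noise levels are unknown, so we let $P_{\rm FA}$ be the worst FA probability over $\sigma_1,\sigma_2$. (If $\sigma_2$ were known, the decoder could decide from its own received power.) We study
$$P^*_{\rm FA}=\inf\{P_{\rm FA}:\ k\text{-bit schemes with }P_{\rm MD}\le\epsilon\}.$$

Let $X$ and $Y$ be the inputs of the two filters, scaled to unit spectral level, and write $X(a)=\int X(t)\overline{a(t)}\,dt$. Under $\mathcal H_0$ they are independent. Under $\mathcal H_1$,
$$Y(U_\theta a)=\rho X(a)+\bar\rho Z(a),\qquad a\in L^2(\mathbb R),\tag{1}$$
where $Z$ is unit white noise independent of $X$.

The decoder learns its received level by the law of large numbers, so it can compute $Y(a)$ for every $a$ in its passband. Our encoders are invariant to scaling and need no such normalization.

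## III. Proposed Joint Compression-Detection Schemes

Assume $\nu_m\le B/4$. Both schemes use the working bandwidth $b=\min\{B/2,S/\delta_m\}$. Choose the unit of time so that $b=1$. Then
$$B\ge2,\qquad \nu_m\le\tfrac12,\qquad\delta_m\le S.$$

For $|\nu|\le\frac12$, let $\psi_{\tau,\nu}$ be the pulse with Fourier transform $e^{-2\pi if\tau}\mathbf 1_{|f-\nu|\le1/2}$. It lies in the passband, the family $\{\psi_{n+\tau,\nu}\}_{n\in\mathbb Z}$ is orthonormal, and
$$\|\psi_{\tau,\nu}-\psi_{\tau',\nu'}\|_2\le2\pi|\tau-\tau'|+\sqrt{2|\nu-\nu'|}.\tag{2}$$
Put $x[n]=X(\psi_{n,0})$ and $z[n]=Z(\psi_{n,0})$. These are independent $\mathcal{CN}(0,1)$ variables. Since $U_\theta\psi_{n,0}$ equals $\psi_{n+\delta,\nu}$ up to a phase, (1) gives, under $\mathcal H_1$,
$$|Y(\psi_{n+\delta,\nu})|=|\rho x[n]+\bar\rho z[n]|.\tag{3}$$

The encoder divides $N=2^kD$ samples into blocks $I_m=\{mD,\dots,(m+1)D-1\}$, $0\le m<2^k$, and sends one block index. The decoder uses the frequency grid $\mathcal N=\{-\frac12+\frac jk:0\le j\le k\}$. The constant $c_0=c_0(\rho,\epsilon)$ below is chosen in the proofs.

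**Peak encoding.** Take $D=\lceil S\rceil$. The encoder sends the index $m$ of the block containing the largest $|x[n]|$. The decoder declares $\mathcal H_1$ if
$$|Y(\psi_{\tau,\nu})|\ge\rho\sqrt{\ln N}-c_0$$
for some $\nu\in\mathcal N$ and some $\tau\in k^{-1}\mathbb Z\cap[(m-1)D,(m+2)D]$.

**Energy encoding.** Take $D=k^4+k\lceil S\rceil$. The encoder sends the index $m$ that maximizes $e_m=\sum_{n\in I_m}|x[n]|^2$. The decoder declares $\mathcal H_1$ if
$$\sum_{n\in I_m}|Y(\psi_{n+\tau,\nu})|^2\ge D+\sqrt D\,\big(\rho^2\sqrt{2K}-c_0\big)$$
for some $\nu\in\mathcal N$ and some $\tau\in\{0,\frac1k,\dots,1\}$.

### A. An Intuitive Interpretation

The peak scheme is a variant of the detector of [1] that omits the low-order bits of the index. Such truncation appears in [5], where the decoder recovers the missing bits from its own samples. Here the decoder must search about $S$ positions anyway, which costs $\ln S$ in the exponent. The encoder can therefore choose among $S$ times as many samples for free, which returns $\rho^2\ln S$.

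The energy scheme is an extremum version of intensity interferometry [11]. The energy of a long block barely depends on the delay, so the size of the search does not grow with $S$. In exchange, the two energies have correlation $\rho^2$ instead of $\rho$.

One might hope to gain by combining the two, for example by using energies to narrow the search for a peak. The converse shows that no such combination gains more than $O(\sqrt k)$ in the exponent.

## IV. Performance Analysis

Define
$$E(K,S)=\max\{\rho^4K,\ \rho^2K-(1-\rho^2)\ln S\}.$$

**Proposition 1 (Achievability).** *Let $\nu_m\le B/4$. For a suitable $c_0$ and all large $k$:*

*(a) If $S\le2^k$, peak encoding has $P_{\rm MD}\le\epsilon$ and $\ln(1/P_{\rm FA})\ge\rho^2K-(1-\rho^2)\ln S-C\sqrt k$.*

*(b) For every $S$, energy encoding has $P_{\rm MD}\le\epsilon$ and $\ln(1/P_{\rm FA})\ge\rho^4K-C\sqrt k$.*

**Proposition 2 (Converse).** *For all $B,\delta_m,\nu_m$ and all large $k$, every $k$-bit scheme with $P_{\rm MD}\le\epsilon$ satisfies*
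$$\ln(1/P_{\rm FA})\le E(K,S)+C\sqrt k.$$

If $S>2^k$, then $E(K,S)=\rho^4K$, so the two propositions match for every $S$. Bounded values of $k$ are covered by enlarging $C$, since $P^*_{\rm FA}$ is monotone in $k$. This gives the following theorem.

**Theorem 1 (Optimal FA exponent).** *Fix $\rho,\epsilon\in(0,1)$. There is a constant $C=C(\rho,\epsilon)$ such that, for all $k\ge1$, $B>0$, $\delta_m>0$ and $0\le\nu_m\le B/4$,*
$$\boxed{\ \big|\ln(1/P^*_{\rm FA})-E(K,S)\big|\le C\sqrt k.\ }$$

The function $E(\cdot,S)$ has slope between $\rho^4$ and $\rho^2$, so the theorem can be inverted.

**Corollary 1 (Bit cost).** *Under the same assumptions, the least number of bits that permits $P_{\rm MD}\le\epsilon$ and $P_{\rm FA}\le2^{-\ell}$, where $\ell\ge1$, is*
$$k^*=\min\Big\{\frac{\ell}{\rho^4},\ \frac{\ell+(1-\rho^2)\log_2S}{\rho^2}\Big\}+O(\sqrt\ell).\tag{4}$$

**Remark 1.** At $S=1$, Theorem 1 gives the aligned exponent of [6]. Proposition 2 lowers that bound by $(1-\rho^2)\min\{\ln S,\rho^2K\}$. Once $\ln S\ge\rho^2K$, the exponent is that of aligned sensors whose correlation has been squared.

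### A. Proof of Proposition 1

All convergence statements in this proof are as $k\to\infty$, uniformly in $S$ and $\theta$.

*Peak encoding.* Since $S\le2^k$, we have $\ln N=O(k)$. Under $\mathcal H_0$, given the message, the decoder examines at most $8Dk^2$ variables with law $\mathcal{CN}(0,1)$. Hence
$$P_{\rm FA}\le8Dk^2e^{-(\rho\sqrt{\ln N}-c_0)^2}\le DN^{-\rho^2}e^{O(\sqrt k)}.$$
This is the claimed bound, because $N=2^kD$ and $D\le2S$.

Under $\mathcal H_1$, let $j$ be the index of the largest sample. With probability tending to one, $|x[j]|\ge\sqrt{\ln N}-1$. The variable $z[j]$ is $\mathcal{CN}(0,1)$.

Let $(\delta',\nu')\in k^{-1}\mathbb Z\times\mathcal N$ be a grid point nearest to $\theta$. By (2), each of the $N$ errors $Y(\psi_{n+\delta',\nu'})-Y(\psi_{n+\delta,\nu})$ is centered Gaussian with variance at most $C/k$. With probability at least $1-1/N$, all of them have modulus at most $\sqrt{2C\ln N/k}=O(1)$.

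The decoder examines $(j+\delta',\nu')$. On the events above, (3) shows that its statistic there is at least $\rho\sqrt{\ln N}-|z[j]|-O(1)$. A large enough $c_0$ gives $P_{\rm MD}\le\epsilon$.

*Energy encoding.* Let $\Gamma_D$ be a sum of $D$ independent unit exponentials. Since $\sqrt k=o(D^{1/6})$, Cramér's moderate deviation theorem [19, XVI.7] gives
$$\mathbb P(\Gamma_D\ge D+t\sqrt D)=(1+o(1))Q(t),\qquad\text{uniformly for }0\le t\le2\sqrt k.\tag{5}$$
Under $\mathcal H_0$, each of the decoder's $(k+1)^2$ sums has the law of $\Gamma_D$. Therefore
$$P_{\rm FA}\le2(k+1)^2Q(\rho^2\sqrt{2K}-c_0)\le e^{-\rho^4K+O(\sqrt k)}.$$

Under $\mathcal H_1$, (5) shows that, with probability tending to one, the selected block satisfies
$$D+\sqrt D(\sqrt{2K}-1)\le e_m\le2D.$$
Consider the aligned energy $e_m^\circ=\sum_{n\in I_m}|Y(\psi_{n+\delta,\nu})|^2$. By (3), given $X$, it has mean $D+\rho^2(e_m-D)$ and variance $2\rho^2\bar\rho^2e_m+\bar\rho^4D$. On the event above, this variance is at most $2D$. By Chebyshev's inequality,
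$$e_m^\circ\ge D+\sqrt D(\rho^2\sqrt{2K}-C)$$
with probability at least $1-\epsilon/2$.

It remains to compare $e_m^\circ$ with a sum that the decoder computes. Write $\delta=\kappa+\tau_0$ with $\kappa\in\mathbb Z$ and $\tau_0\in[0,1)$, so that $|\kappa|\le D/k$. Let $(\tau,\nu')$ be a grid point nearest to $(\tau_0,\nu)$.

For a fixed block $I$, let $\Pi$ and $\Pi^\circ$ be the projections onto the spans of $\{\psi_{n+\tau,\nu'}\}_{n\in I}$ and $\{\psi_{n+\tau_0,\nu}\}_{n\in I+\kappa}$. The two index sets share $D-|\kappa|$ elements. By (2),
$$\|\Pi-\Pi^\circ\|_{\rm HS}^2=2D-2\operatorname{tr}(\Pi\Pi^\circ)\le2D-2(D-|\kappa|)(1-C/k)=O(D/k).$$
Also, $\Pi-\Pi^\circ$ has trace zero and operator norm at most one. By the Hanson–Wright inequality [20], except with probability $2e^{-k}$, the two energies differ by at most
$$C\big(\sqrt k\,\|\Pi-\Pi^\circ\|_{\rm HS}+k\big)=O(\sqrt D).$$
A union bound over the $2^k$ blocks costs $2(2/e)^k\to0$. A large enough $c_0$ again gives $P_{\rm MD}\le\epsilon$. ∎

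### B. Proof of Proposition 2

We reduce the proposition to the following statement about a single message.

**Lemma 1.** *Fix $\rho,c\in(0,1)$ and let $S\ge1$. Let $\theta$ be uniform on a finite set, and let $V_\theta:\mathbb R^{n_0}\to\mathbb R^n$ be linear isometries such that*
$$\mathbb E_\theta\langle V_\theta a,a'\rangle^2\le\frac3S|a|^2|a'|^2\quad\text{for all }a,a'.\tag{6}$$
*Let $f_0$ be a probability density with respect to $\gamma_{n_0}$, with $\frac12\le f_0\le e^K$. Define*
$$f(x)=\mathbb E_\theta f_0(V_\theta^{\mathsf T}x),\qquad g(y)=\int f(\rho y+\bar\rho z)\,d\gamma_n(z).$$
*If $\int_{\{g\ge e^L\}}g\,d\gamma_n\ge c$ and $K\ge K_0$, then $L\le E(K,S)+C\sqrt K$. The constants $K_0$ and $C$ depend only on $\rho$ and $c$.*

Consider a scheme with $P_{\rm MD}\le\epsilon$ and $P_{\rm FA}\le\alpha$, where $\alpha>0$, and put $c=(1-\epsilon)/8$. Fix spectral levels under $\mathcal H_1$. Choose the noise levels under $\mathcal H_0$ so that each sensor has the same marginal law under both hypotheses. We may give the sensors the unfiltered processes $X$ and $Y$.

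Regard $L^2(\mathbb R)$ as a real Hilbert space. The coordinates $\sqrt2\operatorname{Re}X(a)$ along an orthonormal basis are independent standard Gaussians. By martingale convergence, the message agrees with a function of finitely many coordinates outside an event of arbitrarily small probability. We may thus assume that it depends only on the coordinates in a finite-dimensional subspace $\mathcal E$. The modified scheme declares $\mathcal H_1$ with probability at most $2\alpha$ under $\mathcal H_0$, and at least $4c$ under $\mathcal H_1$ for every $\theta$.

Moyal's identity [21, Theorem 3.2.1] states that
$$\int_{\mathbb R^2}|\langle U_\theta a,a'\rangle|^2\,d\theta=\|a\|_2^2\,\|a'\|_2^2.$$
For unit vectors, the average of the integrand over $\Delta$ is therefore at most $\min\{1,1/(S-1)\}\le2/S$.

The restriction $V_\theta=U_\theta|_{\mathcal E}$ is norm-continuous in $\theta$, because $\mathcal E$ is finite-dimensional. Hence (6) holds when $\theta$ is uniform on a sufficiently fine finite grid in $\Delta$. Use this prior, and identify $\mathcal E$ with $\mathbb R^{n_0}$ and $\sum_\theta U_\theta\mathcal E$ with $\mathbb R^n$.

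Let message $m$ have cell $A_m\subset\mathbb R^{n_0}$ and probability $p_m$. Let $\mathcal L(m,Y)$ be the likelihood ratio of the decoder's data. Under $\mathcal H_1$, the pair $(U_\theta X,Y)$ consists of $\rho$-correlated white noises and is independent of $\theta$. It follows that $\mathcal L(m,\cdot)$ is obtained from $\mathbf 1_{A_m}/p_m$ by the same two averages that produce $g$ from $f_0$.

Messages with $p_m<c2^{-k}$ have total probability at most $c$. The event that the decoder declares $\mathcal H_1$ while $\mathcal L<c/(2\alpha)$ has probability at most $c$ under $\mathcal H_1$. So some message $m$ satisfies
$$p_m\ge c2^{-k},\qquad\mathbb P\big(\mathcal L\ge c/(2\alpha)\ \big|\ m,\mathcal H_1\big)\ge2c.$$

Take $f_0=\frac12(1+\mathbf 1_{A_m}/p_m)$. Then $f_0\le2^k/c$ and $g=\frac12(1+\mathcal L(m,\cdot))$. Lemma 1 applies with $K+\ln(1/c)$ in place of $K$ and with $L=\ln(c/(4\alpha))$. It gives $\ln(1/\alpha)\le E(K,S)+C\sqrt k$. ∎

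### C. Proof of Lemma 1

We represent the message as a drift added to a Brownian motion, following Föllmer [13] and Lehec [14]. This representation was used in [15] to sharpen Gaussian entropy inequalities.

The decoder receives the drift attenuated by $\rho$, which accounts for one factor $\rho^2$. Condition (6) spreads the drift over at least of order $S$ directions. We show that the decoder either loses a second factor $\rho^2$ in estimating this drift, or has already lost $(1-\rho^2)\ln S$ in the exponent. The tool is the following lemma, proved in the Appendix.

**Lemma 2.** *Let $2\le p<q$ with $r=p/q\in[r_0,1-r_0]$, where $r_0>0$. Let $\xi,\eta$ be random elements of Polish spaces, and let $T\phi=\mathbb E[\phi(\eta)\mid\xi]$. Suppose that $\|T\|_{p\to q}\le R^{1/p-1/q}$ with $R\ge3$. Then there is a number $d\ge1$ with*
$$\ln d\le\ln R+C(r_0)\,(p+\ln\ln R)$$
*such that every square-integrable vector $u=u(\xi)$ satisfies*
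$$\mathbb E\big|\mathbb E[u\mid\eta]\big|^2\le(r+3/p)\,\mathbb E|u|^2+d\,\|\mathbb E\,uu^{\mathsf T}\|_{\rm op}.\tag{7}$$

Since $g\le e^K$, we may assume $0\le L\le K$.

*Step 1: Path representation.* Under a measure $W$, let $\xi$ and $\zeta$ be independent standard Brownian motions in $\mathbb R^n$ on $[0,1]$. Put $\eta=\rho\xi+\bar\rho\zeta$ and $dP=f(\xi_1)\,dW$. Under $P$, the paths $\xi$ and $\eta$ have densities $f(\xi_1)$ and $g(\eta_1)$ with respect to Wiener measure. The law of $\eta$ given $\xi$ is the same under $P$ and $W$.

Let $H_t$ denote convolution with the centered Gaussian law of covariance $tI$, and define
$$u_t=\nabla\ln H_{1-t}f(\xi_t),\qquad v_t=\nabla\ln H_{1-t}g(\eta_t).$$
The densities are bounded above and away from zero. Itô's formula and Girsanov's theorem give the standard identities [14]
$$\ln f(\xi_1)=\int_0^1\langle u_t,d\xi_t\rangle-\frac12\int_0^1|u_t|^2dt,\qquad\frac12\mathbb E_P\int_0^1|u_t|^2dt=\int f\ln f\,d\gamma_n\le K.\tag{8}$$
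Both identities also hold for $(g,\eta,v)$. Moreover, $\beta_t=\xi_t-\int_0^tu_s\,ds$ is a $P$-Brownian motion independent of $\zeta$.

Substituting $d\xi=u\,dt+d\beta$ and $d\eta=\rho u\,dt+\rho\,d\beta+\bar\rho\,d\zeta$ gives
$$\ln f(\xi_1)=\frac12\int_0^1|u_t|^2dt+M_1,\qquad\ln g(\eta_1)=\int_0^1\Big(\rho\langle u_t,v_t\rangle-\frac12|v_t|^2\Big)dt+M_2.\tag{9}$$
Here $M_1$ and $M_2$ are stochastic integrals, and $\mathbb E_PM_i^2\le2K$ by the Itô isometry.

*Step 2: The drift has no preferred direction.* Let $F_t=H_{1-t}f_0$, so that $H_{1-t}f(x)=\mathbb E_\theta F_t(V_\theta^{\mathsf T}x)$. Under $W$, the vector $V_\theta^{\mathsf T}\xi_t$ has the same law for every $\theta$. Let $\omega_t$ have this law, which is centered Gaussian with covariance $tI$. For a unit vector $a$, Cauchy–Schwarz in $\theta$ and then (6) give
$$\mathbb E_P\langle a,u_t\rangle^2=\mathbb E_W\frac{\langle a,\nabla H_{1-t}f(\xi_t)\rangle^2}{H_{1-t}f(\xi_t)}\le\mathbb E\,\mathbb E_\theta\frac{\langle a,V_\theta\nabla F_t(\omega_t)\rangle^2}{F_t(\omega_t)}\le\frac3S\,\mathbb E\frac{|\nabla F_t(\omega_t)|^2}{F_t(\omega_t)}.$$
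By the second identity in (8), applied to $f_0$, the last expectation integrates over $t$ to at most $2K$. Thus
$$\int_0^1\|\mathbb E_P\,u_tu_t^{\mathsf T}\|_{\rm op}\,dt\le6K/S.\tag{10}$$

*Step 3: Conditioning on a large likelihood ratio.* There are sets of paths $\mathcal A$ and $\mathcal G\subset\{g(\eta_1)\ge e^L\}$ such that
$$P(\xi\in\mathcal A,\eta\in\mathcal G)\ge\frac c2,\qquad P(\eta\in\mathcal G\mid\xi)\ge\frac c4\ \text{on }\mathcal A,\qquad P(\xi\in\mathcal A\mid\eta)\ge\frac c4\ \text{on }\mathcal G.\tag{11}$$
To find them, start with $\mathcal A$ equal to all paths and $\mathcal G=\{g(\eta_1)\ge e^L\}$. Alternately delete the paths that violate the second and the third condition. Deleting a set of marginal probability $w$ lowers the joint probability by at most $cw/4$. The deleted sets on each side are disjoint, so the total loss is at most $c/2$. The decreasing limits satisfy (11).

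Let $P'=P(\,\cdot\mid\xi\in\mathcal A,\eta\in\mathcal G)$, with expectation $\mathbb E'$, and let $T\phi=\mathbb E'[\phi(\eta)\mid\xi]$. By (11):

- The $P'$-law of $\xi$ has density at most $2e^K/c$ with respect to Wiener measure.
- The $P'$-law of $\eta$ has density at least $ce^L/4$ on $\mathcal G$.
- On $\mathcal A$, we have $|T\phi|\le(4/c)\,\mathbb E_W[\mathbf 1_{\mathcal G}(\eta)|\phi(\eta)|\mid\xi]$.

Take $p=\sqrt K$ and $q=1+(p-1)/\rho^2$, so that $r=p/q=\rho^2+O(K^{-1/2})$. Nelson's hypercontractivity theorem [16] states that, for these exponents, $\phi\mapsto\mathbb E_W[\phi(\eta)\mid\xi]$ is a contraction from $L^p$ to $L^q$ of Wiener measure. Combining it with the three bounds gives, for the marginals of $P'$,
$$\|T\|_{p\to q}\le(4/c)^2e^{K/q-L/p}.$$

Define $R$ by setting $R^{1/p-1/q}$ equal to three times the right-hand side. Since $T1=1$, we have $R\ge3$. Also,
$$\ln R=\frac{rK-L}{1-r}+O(p).$$
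Lemma 2 now gives (7) under $P'$, with
$$\ln d\le\frac{\rho^2K-L}{1-\rho^2}+O(\sqrt K).\tag{12}$$

*Step 4: The dichotomy.* Since $P'\le(2/c)P$, we have $\mathbb E'|M_i|=O(\sqrt K)$, and (10) holds under $P'$ with an extra factor $2/c$. The first identity in (9) and the bound $f\le e^K$ give
$$\frac12\int_0^1\mathbb E'|u_t|^2dt\le K+O(\sqrt K).$$

Under $P'$, we have $\ln g(\eta_1)\ge L$ almost surely. Take expectations in the second identity of (9). The vector $v_t$ is a function of $\eta$, so we may replace $u_t$ by $\mathbb E'[u_t\mid\eta]$. Completing the square, and then applying (7) and (10), yields
$$L\le\frac{\rho^2}2\int_0^1\mathbb E'\big|\mathbb E'[u_t\mid\eta]\big|^2dt+O(\sqrt K)\le\rho^4K+O(\sqrt K)+O(dK/S).$$

If $dK\le S$, this gives $L\le\rho^4K+O(\sqrt K)$. Otherwise $\ln S<\ln d+\ln K$, and (12) gives
$$L\le\rho^2K-(1-\rho^2)\ln S+O(\sqrt K).$$
In both cases, $L\le E(K,S)+O(\sqrt K)$. ∎

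## V. Numerical Illustration

At a signal-to-noise ratio of 0 dB at both sensors, $\rho=1/2$. The table gives the leading term of (4) for $P_{\rm FA}=2^{-10}$. These values are not simulation results, and the $O(\sqrt\ell)$ term need not be small at this scale.

| $\log_2S$ | 0 | 11 | 20 | 40 or more |
|---|---|---|---|---|
| Leading term of $k^*$ | 40 | 73 | 100 | 160 |
| Scheme | peak | peak | peak | energy |

For example, a timing uncertainty of $\pm10$ ms and a frequency uncertainty of $\pm50$ kHz give $\log_2S\approx11$.

## VI. Concluding Remarks

In the model considered here, extremum encoding remains optimal to first order under joint delay and Doppler uncertainty. The quantity to maximize changes from amplitude to block energy at $\log_2S=\rho^2k$.

The converse uses the structure of delay and Doppler only through (6). It therefore applies to any finite family of unitary distortions that satisfies that condition.

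Our schemes use observation times exponential in $k$, and our constants are not uniform in $\rho$. The optimal tradeoff with short records or vanishing correlation is not settled here. Neither is the coefficient of $\sqrt k$, the case of an exponentially small MD probability, or the value of two-way communication.

## Appendix: Proof of Lemma 2

Integrability improvement is known to constrain the spectrum of a Markov operator; see Miclo [17] and Glück [18]. We need an explicit count of large singular values, which we prove directly. All constants in this appendix depend only on $r_0$.

Let $\mu$ be the law of $\xi$. Let $\mathcal V$ be the spectral subspace of $T^*T$ for $[r+3/p,\infty)$. We will show that
$$\dim\mathcal V\le Re^{Cp}(\ln R)^C.\tag{13}$$

This implies the lemma. By polar decomposition, the corresponding spectral subspace of $TT^*$ has the same dimension. If $\{\chi_j\}$ is an orthonormal basis of it, then
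$$\mathbb E|T^*u|^2\le(r+3/p)\,\mathbb E|u|^2+\sum_j|\mathbb E\,\chi_ju|^2.$$
By Cauchy–Schwarz, each term of the sum is at most $\|\mathbb E\,uu^{\mathsf T}\|_{\rm op}$.

*Step 1: Moments on $\mathcal V$.* The operators $T$ and $T^*$ contract every $L^s$ norm. Interpolate the hypothesis with the $L^1$ bound when $2\le s\le p$, and with the $L^\infty$ bound when $s\ge p$. The Riesz–Thorin theorem gives $\|T\|_{s\to s'}\le R^{1/s-1/s'}$, where
$$\frac1s-\frac1{s'}=\frac{1-1/s}{1-1/p}\cdot\frac{1-r}p\ge\frac{r_0}{2p}\quad(2\le s\le p),\qquad s'=\frac sr\quad(s\ge p).$$
Starting from exponent $2$, any given exponent $s\ge2$ is passed after $j\le C(p+\ln s)$ such steps. The powers of $R$ telescope, so $\|(T^*T)^j\|_{2\to s}\le\sqrt R$.

On $\mathcal V$, the operator $T^*T$ has an inverse of norm at most $1/r_0$. Hence there is a constant $a\ge1$ such that, with $M=e^{ap}\sqrt R$,
$$\|\phi\|_s\le Ms^a\|\phi\|_2\qquad(\phi\in\mathcal V,\ s\ge2).\tag{14}$$

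*Step 2: A nearly orthogonal family of vectors.* Let $\phi_1,\dots,\phi_d$ be any orthonormal functions in $\mathcal V$. Put
$$w=d^{-1/2}(\phi_1,\dots,\phi_d),\qquad h=T|w|.$$
Then $|Tw|\le h$, $\int h^2d\mu\le1$, and $\int|Tw|^2d\mu\ge r+3/p$. Minkowski's inequality applied to $|w|^2$, together with (14), gives $\|w\|_s\le Ms^a$.

Define
$$\Omega=\{|Tw|^2\ge(r+1/p)h^2\}\cap\{|Tw|^2\ge1/p\}.$$
The complement of $\Omega$ contributes at most $r+2/p$ to $\int|Tw|^2d\mu$, so $\Omega$ contributes at least $1/p$. Cauchy–Schwarz then gives $\mu(\Omega)\ge p^{-2}(4^aM)^{-4}$. Since $p\le\ln M$,
$$\ln(1/\mu(\Omega))\le C\ln M.\tag{15}$$

On $\Omega$, set $v=Tw/h$. There we have $h\ge p^{-1/2}$ and $r+1/p\le|v|^2\le1$. For fixed $x\in\Omega$, the function $\langle v(x),w\rangle$ belongs to $\mathcal V$ and has $L^2$ norm at most $d^{-1/2}$. Apply (14), then $T$, and divide by $h$, to obtain
$$\int_\Omega|\langle v(x),v(x')\rangle|^s\,d\mu(x')\le\big(Ms^a\sqrt{p/d}\big)^s.\tag{16}$$

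*Step 3: A random test function.* Let $\lambda^2=C_1pq\ln M$ and $s=2\lambda^2$, where $C_1$ is a large constant. By (15), we may assume $e^{-\lambda^2}\le\mu(\Omega)$. Suppose, for a contradiction, that
$$d\ge p\,(e\lambda^2Ms^a)^2.\tag{17}$$
Markov's inequality and (16) give, for each $x\in\Omega$,
$$\mu\{x'\in\Omega:\langle v(x),v(x')\rangle>\lambda^{-2}\}\le e^{-s}\le e^{-\lambda^2}\mu(\Omega).$$

Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and put
$$J=\int_\Omega\exp\big(\lambda\langle G,v\rangle-\lambda^2|v|^2/2\big)\,d\mu.$$
Then $\mathbb EJ=\mu(\Omega)$, and
$$\mathbb EJ^2=\iint_{\Omega\times\Omega}e^{\lambda^2\langle v(x),v(x')\rangle}\,d\mu(x)\,d\mu(x')\le(e+1)\mu(\Omega)^2.$$
By the Paley–Zygmund inequality, $J\ge\mu(\Omega)/2$ with probability at least $1/16$.

Now define
$$F=|w|\exp\Big(\frac\lambda q\Big\langle G,\frac w{|w|}\Big\rangle\Big),$$
with $F=0$ where $w=0$. We have $\mathbb E\|F\|_p^p=\|w\|_p^p\,e^{r^2\lambda^2/2}$. By Markov's inequality, with probability at least $16/17$,
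$$\|F\|_p\le17^{1/p}Mp^a\,e^{r\lambda^2/(2q)}.\tag{18}$$
Since $1/16+16/17>1$, we can fix a value of $G$ for which both (18) and $J\ge\mu(\Omega)/2$ hold.

Apply Jensen's inequality to the conditional law of $\eta$ given $\xi$, reweighted by $|w|$. It gives $TF\ge h\,e^{\lambda\langle G,v\rangle/q}$ on $\Omega$. Therefore
$$\|TF\|_q\ge p^{-1/2}\big(\mu(\Omega)/2\big)^{1/q}e^{(r+1/p)\lambda^2/(2q)}.\tag{19}$$

By hypothesis, $\|TF\|_q\le\sqrt R\,\|F\|_p$. Comparing (18) with (19) and using (15), we get
$$\frac{\lambda^2}{2pq}\le C_2\ln M,$$
where $C_2$ does not depend on $C_1$. This is false once $C_1>2C_2$.

Hence (17) fails for every orthonormal family in $\mathcal V$. Since $p\le\ln M$ and $q\le p/r_0$, both $\lambda^2$ and $s$ are $O((\ln M)^3)$. Thus $\dim\mathcal V\le CM^2(\ln M)^C$. Substituting $M=e^{ap}\sqrt R$ gives (13). ∎
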